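# Sequential basis selection via incidence cycles: the sharp exponent of uniformity over all one-dimensional projections

Claude

*Autonomous unpublished manuscript*

**Summary**

Space-filling basis selection guarantees a resolution of order $n^{-1/p}$ with $n$ sub-data in $[0,1]^p$. When the response varies along an unknown direction, what matters is the resolution after projection. For fixed $p\ge2$ and arbitrary covariates, we prove that a sequential rule attains resolution $n^{-2/(p+1)+o(1)}$ in all one-dimensional projections at once. No selection method has a better worst-case exponent.

The proof rests on a new incidence theorem. For fixed $\ell\ge3$ and $\gamma>0$, among any $C\delta^{-(p+1)/2-1/(\ell-2)-\gamma}$ points of the cube, each with a hyperplane through it, some $\ell$ can be arranged cyclically so that each hyperplane passes within $\delta$ of the next point. Consequently, the longest sequence in which every hyperplane stays $\delta$ away from all *earlier* points has length $\delta^{-(p+1)/2+o(1)}$.

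We also determine the worst-case exponent of the basis size for single-index smoothing splines, when the bases are chosen from the covariates alone and the fit is computed at the true direction.

**KEYWORDS:** Farthest-point selection, Incidence lower bound, Projective uniformity, Smoothing spline, Space-filling basis selection

## 1 | INTRODUCTION

Suppose that we observe
$$y_i=\eta(x_i)+\epsilon_i,\qquad x_i\in[0,1]^p,\quad i=1,\dots,N. \tag{1}$$
A smoothing spline estimate of $\eta$ has one basis function for each observation (Wahba 1990; Gu 2013). Basis selection keeps those attached to a set $S$ of $n$ covariates, which lowers the cost of the fit from $O(N^3)$ to $O(Nn^2)$.

Gu and Kim (2002) drew $S$ at random, and Ma, Huang, and Zhang (2015) used the responses. Meng et al. (2020, 2021) spread $S$ over the covariate space. Diao, Ai, Tian, and Yu (2023) observed that a well-spread set may project poorly, which is harmful when $\eta$ varies mainly in one direction. They proposed stratifying nonuniform covariates by a rotated lattice. Their geometric guarantee is a cell diameter of order $n^{-1/p}$, and their evidence for better projections is numerical.

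This leaves open how much projective uniformity can be extracted from an arbitrary set $X$ of covariates. The coordinate axes are easy, since spending $n/p$ points on each gives resolution $O(p/n)$. The relevant direction need not be an axis, however. We therefore study the rotation-invariant criterion
$$\rho(x,S)=\max_{\|\theta\|=1}\min_{s\in S}|\theta\cdot(x-s)|,\qquad h(S)=\max_{x\in X}\rho(x,S). \tag{2}$$
A natural way to reduce $h$ is to keep adding the covariate that is worst covered in its worst direction. Each new point then lies on a hyperplane that avoids all earlier points by some margin $\delta$. The convergence rate depends on how long such a sequence can be.

The closest earlier work is on the planar minimal distance problem, where a line through each point must avoid *all* the other points by $\delta$. Cohen, Pohoata, and Zakharov (2025) proved that there are at most $\delta^{-3/2-o(1)}$ points, and deduced their bound for Heilbronn's triangle problem. Pohoata (2026), building on Hunter et al. (2026), showed that $3/2$ is sharp.

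That upper bound does not control a sequential rule, even in the plane. It produces one near-incidence, which may be between an early line and a late point and is then harmless. What a sequential rule cannot produce is a *cycle* of near-incidences.

This study makes three contributions.

1. We prove that cycles of every fixed length $\ell\ge3$ are forced, in every dimension, above the exponent $(p+1)/2+1/(\ell-2)$. This gives the sharp exponent $(p+1)/2$ for sequences. For $p=2$ it yields the bound of Cohen et al. (2025) from only a triangular half of their hypotheses.
2. We deduce that both a nested rule and a one-pass rule attain the best worst-case exponent for (2).
3. We find the corresponding basis-size exponent for single-index splines fitted at the true direction.

The rescaling of point–hyperplane boxes, their uniformization, and the use of a stable set of directions come from Cohen et al. (2025). The comparison of coarse and fine scales is the high–low method of Roth (1972) and Guth, Solomon, and Wang (2019). Counting cycles by traces is standard in spectral graph theory. The new ingredients are a coarse cycle count through a product of two orthogonal projections, its transfer to fine scales in a Schatten norm, and a random walk that locates a suitable scale in any dimension.

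Section 2 describes the estimator. Section 3 gives the geometric theorem, the algorithm, and the rates. Section 4 presents worst-case examples, and Section 5 concludes. The theorems are proved in the Supporting Information.

## 2 | SINGLE-INDEX SMOOTHING SPLINES AND THEIR BASIS SELECTION

Throughout, $p\ge2$ is fixed, $d=p-1$, and $a=(p+1)/2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on fixed parameters, such as $p$ and an arbitrarily small $\gamma>0$, but never on the covariates.

Fix $m\ge1$. Let $\mathcal H$ be the Sobolev space of order $m$ on $[-\sqrt p,\sqrt p]$, with penalty $J(g)=\int (g^{(m)})^2$. Write $\mathcal H=\mathcal N_J\oplus\mathcal H_J$. Here $\mathcal N_J$ consists of the polynomials of degree below $m$, and $\mathcal H_J$ has squared norm $J$ and reproducing kernel
$$G_J(t,t')=\{(m-1)!\}^{-2}\int_{-\sqrt p}^{\sqrt p}(t-z)_+^{m-1}(t'-z)_+^{m-1}\,dz .$$
Sub-data $S\subset X$ and a unit vector $\theta$ give the knots $\theta\cdot s$, $s\in S$, and the effective space
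$$\mathcal H_S(\theta)=\mathcal N_J\oplus\operatorname{span}\{G_J(\theta\cdot s,\cdot):s\in S\}.$$
Knots are counted with multiplicity. If $j$ distinct points of $S$ project to $t$, we include $\partial_t^iG_J(t,\cdot)$ for all $i<\min(j,m)$. On an interval without knots, every member of $\mathcal H_S(\theta)$ is a polynomial of degree below $2m$.

The estimator is $\tilde\eta(x)=\tilde g(\theta\cdot x)$, where $\tilde g$ minimizes
$$N^{-1}\sum_{i=1}^N\{y_i-f(\theta\cdot x_i)\}^2+\lambda J(f),\qquad f\in\mathcal H_S(\theta). \tag{3}$$
Its loss is $\|\tilde\eta-\eta\|_N^2=N^{-1}\sum_i\{\tilde\eta(x_i)-\eta(x_i)\}^2$. We want one set $S$ that works for every $\theta$.

## 3 | BASIS SELECTION USING PROJECTIONS

### 3.1 | Incidence cycles

Consider pairs $(x_i,\theta_i)$, $i=1,\dots,n$, with $x_i\in[0,1]^p$ and $\|\theta_i\|=1$. Given $0<\delta\le1$, write
$$i\to j\quad\text{if}\quad|\theta_i\cdot(x_j-x_i)|<\delta .$$
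This says that the hyperplane through $x_i$ with normal $\theta_i$ passes within $\delta$ of $x_j$. An *$\ell$-cycle* consists of $\ell$ distinct indices with $i_1\to i_2\to\cdots\to i_\ell\to i_1$.

**Theorem 1.** *For every $p\ge2$, $\ell\ge3$, and $\gamma>0$, there is a constant $C$ such that any family of*
$$n\ge C\,\delta^{-\frac{p+1}{2}-\frac1{\ell-2}-\gamma}$$
*pairs contains an $\ell$-cycle.*

Pigeonholing gives the threshold $O(\delta^{-p})$, which Theorem 1 improves whenever $(p-1)(\ell-2)>2$. Section 4.3 shows that for $\ell=2$ no improvement is possible.

Call a sequence of pairs *$\delta$-ordered* if $|\theta_i\cdot(x_j-x_i)|\ge\delta$ whenever $j<i$. Such a sequence has no cycles. Taking $\ell$ large in Theorem 1 and using the example in Section 4.1 gives the following.

**Corollary 1.** *For every $\gamma>0$, the greatest length $n^*(\delta)$ of a $\delta$-ordered sequence satisfies*
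$$\delta^{-(p+1)/2}\lesssim n^*(\delta)\lesssim\delta^{-(p+1)/2-\gamma}.$$

### 3.2 | The projection-based basis selection algorithm

The basic rule is a projective version of the farthest-point rule of Kennard and Stone (1969) and Gonzalez (1985).

**Algorithm 1** Farthest-projection selection

1. Let $S_1$ consist of any one covariate.
2. Given $S_k$, choose $x\in X$ maximizing $\rho(x,S_k)$, and set $S_{k+1}=S_k\cup\{x\}$.

The *one-pass version* with tolerance $\delta\in(0,1]$ reads the covariates in any order. It accepts the first, and then accepts $x$ whenever $\rho(x,S)\ge\delta$ for the current set $S$. No decision is revised.

For splines, fix an integer $q\ge2$ and begin with all observations in the pool. *Projection-based basis selection* (PBS) proceeds as follows.

**Step 1.** Apply Algorithm 1 to the pool and select $S_q$.

**Step 2.** From the same pool, select $O(q\log q)$ covariates that meet every slab $\{x:\theta\cdot x\in I\}$, with $I$ an interval, holding more than $N/q$ observations of the pool.

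**Step 3.** Remove all observations at selected covariates from the pool. Repeat until $m$ rounds have been made or the pool is empty. Let $S$ contain everything selected.

Step 2 uses the theorem of Haussler and Welzl (1987). For a set system of bounded VC dimension, a random sample of size $O(q\log q)$ meets every set of mass above $1/q$, with probability at least $1/2$. Slabs have VC dimension bounded in terms of $p$.

### 3.3 | Theoretical analysis

**Theorem 2.** *Let $\gamma>0$.*

*(a) For every finite $X\subset[0,1]^p$, the nested sets of Algorithm 1 satisfy $h(S_n)\lesssim n^{-2/(p+1)+\gamma}$ for all $n$.*

*(b) For every such $X$ and every order of arrival, the one-pass version returns $S$ with $h(S)<\delta$ and $|S|\lesssim\delta^{-(p+1)/2-\gamma}$.*

*(c) For every $n$, there is a finite $X\subset[0,1]^p$ on which every nonempty subset of at most $n$ points has $h(S)\gtrsim n^{-2/(p+1)-\gamma}$.*

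With seven covariates, for instance, the guaranteed exponent improves from $1/7$ to $1/4$.

For computation, the maximum over $\theta$ in the one-pass version may be restricted to a $(\delta/\sqrt p)$-net of the sphere. The accepted sequence remains $\delta$-ordered, and $h(S)<2\delta$. With one search tree per direction, each observation costs $O(\delta^{-(p-1)}\log(2/\delta))$ operations.

The spline result uses three conditions.

**Condition 1.** The covariates are arbitrary fixed points of $[0,1]^p$, with repetitions allowed.

**Condition 2.** The errors are uncorrelated, with mean zero and a fixed common variance.

**Condition 3.** $\eta(x)=g(\theta\cdot x)$ with $\|\theta\|=1$ and $J(g)\le1$. The set $S$ is chosen without access to $\theta$, $g$, or the responses, and (3) is then solved at the true $\theta$.

Define
$$\nu=\frac{p+4m-1}{p+1},\qquad \kappa=\frac{2m}{(2m+1)\nu}=\frac{2m(p+1)}{(2m+1)(p+4m-1)} .$$

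**Theorem 3.** *Assume Conditions 1–3, and let $\gamma>0$.*

*(a) PBS selects $O(q\log q)$ covariates and, for $0<\lambda\le1$, satisfies*
$$\sup_{\theta,g}E\|\tilde\eta-\eta\|_N^2\lesssim\lambda+N^{-1}\lambda^{-1/(2m)}+q^{-\nu+\gamma}.$$

*(b) If $N\ge2n(2m+1)$, there are covariates on which every rule selecting at most $n$ of them, randomized or not, satisfies*
$$\sup_{\theta,g}E\|\tilde\eta-\eta\|_N^2\gtrsim n^{-\nu-\gamma}\quad\text{for every }\lambda .$$

*Hence $O(N^{\kappa+\gamma})$ bases attain the full bases rate $N^{-2m/(2m+1)}$ for all covariates, whereas $O(N^{\kappa-\gamma})$ bases do not.*

For cubic splines, $\kappa=4(p+1)/\{5(p+7)\}$. The basis sizes in Meng et al. (2021) and Diao et al. (2023) answer a different question, since they concern one fixed kernel under conditions on its eigenfunctions.

## 4 | WORST-CASE EXAMPLES

For $z\in[-M,M]^d$ and $|w|\le M^2$, put
$$x(z,w)=\Big(\frac zM,\ \frac{\|z\|^2+w}{pM^2}\Big).$$
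Let $\theta(z)$ be the unit vector along $(-2z/(pM),1)$, a vector of length below $2$. Then
$$|\theta(z)\cdot\{x(z',w')-x(z,w)\}|\ge\frac{|E|}{2pM^2},\qquad E=\|z'-z\|^2+w'-w. \tag{4}$$

### 4.1 | A long ordered sequence

Take $z\in\{1,\dots,M\}^d$ and $w\in\{1,\dots,M^2\}$, listed by decreasing $w$. If $(z',w')$ precedes $(z,w)$, then $E\ge1$. These $M^{p+1}$ pairs are therefore $(2pM^2)^{-1}$-ordered, which proves the lower bound in Corollary 1.

### 4.2 | Data that are hard for every method

The following is the planar construction of Pohoata (2026), with a paraboloid in place of the parabola.

**Proposition 1.** *For $\gamma>0$ and every $n$, there are $n$ pairs with $x_i\in[1/4,3/4]^p$ and $|\theta_i\cdot(x_j-x_i)|\gtrsim n^{-2/(p+1)-\gamma}$ for all $i\ne j$.*

*Proof.* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of degree $e$. Real cyclotomic fields provide arbitrarily large $e$. Take all $z\in\mathcal O^d$ whose coordinates have every conjugate in $[-M,M]$. Take all $w\in\mathcal O$ of trace zero with every conjugate in $[-M^2,M^2]$. Counting lattice points gives $\gtrsim M^{ed+2(e-1)}=M^{e(p+1)-2}$ choices.

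For distinct choices, $E$ is a nonzero algebraic integer. Indeed, its trace is positive if $z\ne z'$, and otherwise $E=w'-w$. Its conjugates are at most $4pM^2$ in absolute value, and its norm is a nonzero integer. Hence $|E|\ge(4pM^2)^{1-e}$.

Thus (4) gives separation $\gtrsim M^{-2e}$. Choose $e$ large and $M\asymp n^{1/\{e(p+1)-2\}}$, and then shrink and translate the configuration. ∎

### 4.3 | Cycles of length two are not forced

Let $z,z'\in\mathbb Z[\sqrt2]^d$ have all conjugates of all coordinates in $[-M,M]$. There are $\asymp M^{4d}$ choices. For a small constant $c$, put
$$u=c(z+2^{1/4}z')/M,\qquad \xi=c(z-2^{1/4}z')/M .$$
The differences between two distinct choices satisfy
$$\Delta u\cdot\Delta\xi=c^2M^{-2}\big(\|\Delta z\|^2-\sqrt2\,\|\Delta z'\|^2\big).$$
The bracket lies in $\mathbb Z[\sqrt2]$, and its conjugate is positive and $O(M^2)$. Hence $|\Delta u\cdot\Delta\xi|\ge4\delta$ for some $\delta\asymp M^{-4}$.

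Take the points $(u,v)$ with $v\in4\delta\mathbb Z\cap[0,1]$ and normals along $(-\xi,1)$, and translate them into the cube. The numbers $D_{ij}=v_j-v_i-\xi_i\cdot(u_j-u_i)$ satisfy $D_{ij}+D_{ji}=\Delta u\cdot\Delta\xi$. If two pairs share $(u,\xi)$, then $|D_{ij}|\ge4\delta$. In either case $\max(|D_{ij}|,|D_{ji}|)\ge2\delta$. Since $\|(-\xi,1)\|\le2$, we obtain $\asymp\delta^{-p}$ pairs without a 2-cycle.

## 5 | CONCLUSION AND DISCUSSION

For arbitrary covariates, the best worst-case exponent of uniformity over all one-dimensional projections is $2/(p+1)$. It is the same for unrestricted selection, nested selection, and irrevocable one-pass selection.

The upper bounds lose an arbitrarily small power, and we do not know whether Corollary 1 holds with $\gamma=0$. We do not claim that the term $1/(\ell-2)$ is sharp for fixed $\ell$. Theorem 3 does not cover estimation of the direction or selection guided by the responses. Finally, the search over directions has a cost exponential in $p$, so faster implementations would be valuable.

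## SUPPORTING INFORMATION

### S1 | Two lemmas

Let $I_1=[-1,1]$ and $I_T=\{\tau:T/2<|\tau|\le T\}$ for $T=2,4,8,\dots$. All cubes below are axis-parallel. The first lemma is an operator form of the high–low estimate.

**Lemma 1.** *Let $(u_i,v_i,\xi_i)\in[0,1]^d\times[0,1]\times[0,1]^d$ be finitely many triples. Put $b_i=v_i-\xi_i\cdot u_i$ and $D_{ij}=v_j-\xi_i\cdot u_j-b_i$. Suppose that every cube of side $1/T$ contains $(u_i,v_i)$ for at most $\mu_1$ indices and $(\xi_i,b_i)$ for at most $\mu_2$ indices. If $\sigma$ is measurable, vanishes outside $I_T$, and satisfies $|\sigma|\le1$, then*
$$\Big\|\Big(\int\sigma(\tau)e^{\mathrm i\tau D_{ij}}d\tau\Big)_{i,j}\Big\|_{\rm op}\le C_p\,T^{a}(\mu_1\mu_2)^{1/2}.$$

*Proof.* Fix a real, smooth, compactly supported $\psi$ on $\mathbb R^d$ such that $\Psi(u)=\int\psi(\zeta)e^{-\mathrm i\zeta\cdot u}d\zeta$ has modulus at least $1$ on $[0,1]^d$. Then
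$$e^{-\mathrm i\tau\xi\cdot u}=\Psi(u)^{-1}\int\psi(\zeta-\tau\xi)e^{-\mathrm i\zeta\cdot u}d\zeta .$$
The bilinear form of the matrix at unit vectors $f,g$ therefore equals $\iint\sigma FG\,d\zeta\,d\tau$, where
$$F=\sum_if_ie^{-\mathrm i\tau b_i}\psi(\zeta-\tau\xi_i),\qquad G=\sum_jg_j\Psi(u_j)^{-1}e^{\mathrm i(\tau v_j-\zeta\cdot u_j)} .$$

The integrand is supported where $\|(\tau,\zeta)\|\lesssim T$. Majorize this region by a multiple of the Gaussian $e^{-\|(\tau,\zeta)\|^2/T^2}$. By Schur's test, the integral of $|G|^2$ over the region is
$$\lesssim T^p\sum_{j,j'}|g_jg_{j'}|\,e^{-T^2\|(u_j,v_j)-(u_{j'},v_{j'})\|^2/4}\lesssim T^p\mu_1 .$$

Next, group the $\xi_i$ into grid cubes $c$ of side $1/T$, and write $F=\sum_cF_c$. At each $(\tau,\zeta)$ with $\tau\in I_T$, only $O(1)$ terms are nonzero. Hence $|F|^2\lesssim\sum_c|F_c|^2$ there.

Let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ on $[-1,1]$. Let $\Gamma$ be the autocorrelation of $\psi$. Then
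$$\iint\chi(\tau/T)|F_c|^2=\sum_{i,i'\in c}f_i\overline{f_{i'}}\int\chi(\tau/T)\,\Gamma\big(\tau(\xi_i-\xi_{i'})\big)e^{-\mathrm i\tau(b_i-b_{i'})}d\tau .$$
Since $T\|\xi_i-\xi_{i'}\|\lesssim1$, two integrations by parts bound the last integral by $O\big(T(1+T|b_i-b_{i'}|)^{-2}\big)$. Schur's test gives $\iint_{\tau\in I_T}|F|^2\lesssim T\mu_2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *Let $K\ge2$ be an integer. To each node $(k,r)\in\mathbb Z_{\ge0}^2$ with $k+r<K$, assign an integer $s\in[1,K-k-r]$. A walk starts at $(0,0)$, moves from $(k,r)$ to $(k+s,r)$ or $(k,r+s)$ with equal probability, and stops when $k+r=K$. If $\pi(k,r)$ is the probability of visiting $(k,r)$, then*
$$\sum_{k+r<K}\pi(k,r)^2\le\frac{14K}{\log_2K}.$$

*Proof.* Run two independent copies until both stop. Always move the one with smaller $k+r$, and move the first in a tie.

Suppose that both copies visit a given nonterminal node. Neither can leave it before the other has reached that level, so at some time they occupy it together. The sum in the lemma is therefore at most the expected number of moves made while the copies coincide.

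Let $Y$ be the difference of their values of $k-r$. A move of size $s$ changes $Y$ by $\pm s$ with equal probability, and the sizes of all moves add up to $2K$. Define
$$\Phi(y)=\sum_{0\le j\le\log_2K}\min(|y|,2^j),\qquad\text{so that }0\le\Phi\le2K .$$
Consider a move of size $s$ from $Y=y$. The expected change of the $j$th term is always at least $-\min(s,2^j)$. By convexity, it is nonnegative unless $2^j$ or $-2^j$ lies in $(y-s,y+s)$.

If $|y|\ge2s$, at most two values of $j$ are exceptional. If $|y|<2s$, every exceptional $j$ has $2^j<3s$. In both cases the expected change of $\Phi$ is at least $-6s$.

When the copies coincide, $y=0$ and $\Phi$ increases by at least $\log_2K$. Summing over all moves gives $\log_2K\cdot\sum\pi^2-12K\le2K$. ∎

### S2 | Proof of Theorem 1

Assume that $\gamma\le1$ and that the family has no $\ell$-cycle. Put
$$\alpha=a+\frac1{\ell-2}+\gamma,$$
and fix an integer $t>3(\alpha+1)\ell/\gamma$. Since $\gamma$ is arbitrary, it suffices to prove $n\lesssim\delta^{-\alpha-\gamma}$.

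Let $K$ be a large integer, to be chosen in Step 5 in terms of $p,\ell,\gamma$ only. Set $R=\lceil\delta^{-1/K}\rceil$, so that $2^{-K}\delta\le R^{-K}\le\delta$. Constants may depend on $t$ and $K$, but not on $R$. Write $U\preceq V$ if $U\le C(\log R)^CV$ for such a constant $C$.

Any $\ell$ points at mutual distances below $\delta$ form a cycle, so $n\lesssim\delta^{-p}$. We may therefore assume that $R$ is as large as we wish, and we have $\log n\lesssim\log R$.

**Step 1. Coordinates and partitions.**

After keeping at least $n/p$ pairs and permuting coordinates, the last coordinate of every $\theta_i$ is largest in absolute value. Write $x_i=(u_i,v_i)$, and let $\theta_i$ be parallel to $(-\xi_i,1)$, where $\xi_i\in[-1,1]^d$. Put
$$D_{ij}=v_j-v_i-\xi_i\cdot(u_j-u_i).$$
The relation $|D_{ij}|<R^{-K}$ implies $i\to j$, so it has no $\ell$-cycle.

Write $[z]_k=R^{-k}\lfloor R^kz\rfloor$, coordinatewise. For nonnegative integers with $k+r\le K$, let $\mathcal P(k,r)$ partition the indices by the value of
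$$\big([u]_k,\ [\xi]_r,\ [\,v-[\xi]_r\cdot u\,]_{k+r}\big).$$
Cells are always understood to be nonempty.

Let $k'\ge k$ and $r'\ge r$, and put $s=k'+r'-k-r$. On a set where $[u]_k$ and $[\xi]_{r'}$ are constant, the quantity $([\xi]_{r'}-[\xi]_r)\cdot u$ varies by at most $dR^{-k-r}$. This gives two facts.

- **(P1)** A cell of $\mathcal P(k',r')$ meets $O(1)$ cells of $\mathcal P(k,r)$.
- **(P2)** The part of a cell of $\mathcal P(k,r)$ with prescribed $[u]_{k'}$ and $[\xi]_{r'}$ meets $O(R^s)$ cells of $\mathcal P(k',r')$. The whole cell therefore meets $O(R^{ps})$ of them.

Let $\mathcal Q(k,r)$ be the common refinement of all $\mathcal P(k'',r'')$ with $k''\le k$ and $r''\le r$. These partitions are nested. By (P1), a cell of $\mathcal P(k,r)$ is a union of $O(1)$ cells of $\mathcal Q(k,r)$. Hence (P2) also holds for $\mathcal Q$.

Inside a cell of $\mathcal P(k,r)$, we *rescale* by replacing $u$, $\xi$, and $v$ with the fractional parts of
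$$R^ku,\qquad R^r\xi,\qquad R^{k+r}(v-[\xi]_r\cdot u).$$
This multiplies every $D_{ij}$ by $R^{k+r}$.

Suppose that $k+r=K$. Two indices whose rescaled points $(u,v)$ share a half-open cube of side $1/p$ have rescaled $|D_{ij}|<1$ and $|D_{ji}|<1$. Thus each cell at this level has at most $\ell p^p$ elements.

**Step 2. Uniformization.**

Consider all common refinements formed from the partitions $\mathcal P(k,r)$ and the partitions by $[\xi]_r$, $r\le K$. Their number $H$ is a constant. We pass to a subfamily in which any two cells of any one of these partitions have sizes comparable in the sense of $\preceq$.

To do so, classify each index by the dyadic sizes of its $H$ cells. If there are $n_0$ indices, some class has at least $n_0/Z$ members, where $Z=(1+\log_2n_0)^H$. For the $j$th partition, the cells meeting this class have original sizes in some range $[z_j,2z_j)$. There are at most $n_0/z_j$ such cells.

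Starting from this class, repeatedly delete any cell of any partition $j$ that has fewer than $z_j/(2HZ)$ remaining members. At most $n_0/(2Z)$ indices are deleted in total. The surviving cells of the $j$th partition have sizes between $z_j/(2HZ)$ and $2z_j$, as required.

From now on we work in this subfamily. Let $\mu(k,r)$ be the largest size of a cell of $\mathcal Q(k,r)$. Since $\mathcal Q(0,0)$ has $O(1)$ cells,
$$n\preceq\mu(0,0),\qquad \mu(k,r)\le\ell p^p\quad\text{when }k+r=K. \tag{5}$$

For $r\le K-t$, refine $\mathcal Q(k,r)$ by the value of $[\xi]_{r+t}$, and let $\mu^+(k,r)$ be the largest resulting cell size. Let $\beta(k,r)$ be the largest number of values that $[\xi]_{r+t}$ takes on a cell of $\mathcal Q(k,r)$. Then $\beta$ is nonincreasing in $k$, and
$$1\le\beta(k,r)\le R^{dt},\qquad \mu(k,r)\le\beta(k,r)\mu^+(k,r)\preceq\mu(k,r). \tag{6}$$

Call a node $(k,r)$ with $k+r<K$ *spread* if
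$$\{\mu(k+s,r)\,\mu(k,r+s)\}^{1/2}\le R^{-\alpha s}\mu(k,r)\quad\text{for all integers }0\le s\le K-k-r. \tag{7}$$

**Claim.** *For large $R$, every spread node with $K-k-r\ge2pt$ satisfies $\beta(k,r)>R\,\beta(k+t,r)$.*

Steps 3 and 4 prove the Claim by contradiction. Suppose that such a node has $\beta(k,r)\le R\,\beta(k+t,r)$. Take a cell $Q$ of $\mathcal Q(k,r)$ of size $\mu=\mu(k,r)$, and use rescaled coordinates in it. Put
$$b_i=v_i-\xi_i\cdot u_i,\qquad \delta_0=R^{k+r-K},\qquad \Delta=6pR^{-t}.$$
Then $\delta_0\le\Delta\le1$, and the relation $|D_{ij}|<\delta_0$ has no $\ell$-cycle in $Q$.

In these coordinates, $\mathcal P(k+s,r)$ is the grid of side $R^{-s}$ in $(u,v)$. A cell of $\mathcal P(k,r+s)$ is specified by $[\xi]_s$ and by an interval of length $R^{-s}$ for $v-[\xi]_s\cdot u$. This last quantity lies in $[b,b+dR^{-s}]$. Consequently:

- **(P3)** A cube of side $R^{-s}$ contains $(u_i,v_i)$ for $O(\mu(k+s,r))$ indices of $Q$, and contains $(\xi_i,b_i)$ for $O(\mu(k,r+s))$ indices of $Q$.

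Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Define the nonnegative matrices
$$A(w)=\big((\mu w)^{-1}\varphi(D_{ij}/w)\big)_{i,j\in Q}.$$

**Step 3. There are many coarse cycles.**

Let $P(i)$ and $L(i)$ be the cells containing $i$ in $\mathcal Q(k+t,r)$ and $\mathcal Q(k,r+t)$, respectively. Let $\Pi_P$ and $\Pi_L$ be the orthogonal projections of $\mathbb R^Q$ that average over these cells. Then
$$(\Pi_L\Pi_P)_{ij}=\frac{|L(i)\cap P(j)|}{|L(i)|\,|P(j)|}.$$
The value $[\xi]_{r+t}$ of the original slope is constant on $L(i)$. So uniformity, (6), and (P2) give
$$|L(i)\cap P(j)|\le\mu^+(k+t,r)\preceq\frac{|P(j)|}{\beta(k+t,r)},\qquad |L(i)|\succeq R^{-t}\mu^+(k,r)\ge\frac{R^{-t}\mu}{\beta(k,r)} .$$
By our assumption on $\beta$, every entry of $\Pi_L\Pi_P$ is $\preceq R^{t+1}/\mu$.

If the $(i,j)$ entry is nonzero, choose $i'\in L(i)\cap P(j)$. Since $D_{i'i'}=0$,
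$$D_{ij}=(v_j-v_{i'})-\xi_i\cdot(u_j-u_{i'})-(\xi_i-\xi_{i'})\cdot u_{i'}-(b_i-b_{i'}).$$
Therefore $|D_{ij}|\le(3d+2)R^{-t}\le\Delta/2$, and $A(\Delta)_{ij}=1/(\mu\Delta)$. It follows that
$$\Pi_L\Pi_P\preceq R\,A(\Delta)\quad\text{entry by entry}. \tag{8}$$

Taking $s=K-k-r$ in (7) gives $\mu\ge R^{2pt\alpha}\ge R^{3pt}$. By (P2), there are $O(R^{2pt})$ nonempty sets $L(i)\cap P(j)$ in $Q$. By uniformity, each has at least $\ell$ elements when $R$ is large.

We may thus color $Q$ with $\ell$ colors so that every color occupies at least a fraction $1/(2\ell)$ of each such set. Let $C_1,\dots,C_\ell$ be the diagonal projections onto the color classes, and define
$$\mathcal T(A)=\operatorname{tr}(C_1AC_2A\cdots C_\ell A).$$
A nonzero term of $\mathcal T(A(\delta_0))$ would be an $\ell$-cycle, because its indices have distinct colors. Hence
$$\mathcal T(A(\delta_0))=0. \tag{9}$$

On the other hand, $\Pi_PC_c\Pi_L\ge(2\ell)^{-1}\Pi_P\Pi_L$ entry by entry for each color $c$. Therefore
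$$\mathcal T(\Pi_L\Pi_P)=\operatorname{tr}\prod_{c=1}^{\ell}(\Pi_PC_c\Pi_L)\ge(2\ell)^{-\ell}\operatorname{tr}\{(\Pi_P\Pi_L\Pi_P)^\ell\}\ge(2\ell)^{-\ell}.$$
The last inequality holds because $\Pi_P\Pi_L\Pi_P$ is positive semidefinite and fixes the constant vector. Together with (8), this gives
$$\mathcal T(A(\Delta))\succeq R^{-\ell}. \tag{10}$$

**Step 4. The coarse and fine counts are close.**

For a bounded integrable function $\sigma$, let
$$B_\sigma=\mu^{-1}\Big(\int\sigma(\tau)e^{\mathrm i\tau D_{ij}}d\tau\Big)_{i,j\in Q}.$$
Write $\|\cdot\|_j$ for the Schatten $j$-norm, and put $W_T=R^\alpha(1+\delta_0T)^\alpha$.

Suppose that $|\sigma|\le1$ and that $\sigma$ is supported in $I_T$. Take $s=\min(\lfloor\log_RT\rfloor,K-k-r)$, so that
$$T^{-1}\le R^{-s}\le RT^{-1}(1+\delta_0T).$$
Lemma 1, (P3), and (7) yield
$$\|B_\sigma\|_{\rm op}\lesssim T^aR^{-\alpha s}\le W_T\,T^{a-\alpha}. \tag{11}$$

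The autocorrelation $\sigma^\sharp(\tau)=\int\sigma(\tau+\tau')\overline{\sigma(\tau')}\,d\tau'$ is bounded by $2T$ and supported in $[-2T,2T]$. Split it over the bands $I_{T'}$ with $T'\le2T$, and apply (11) to each piece. Since $\alpha>a$,
$$\|B_\sigma\|_2^2=\mu^{-1}\mathbf 1^{\mathsf T}B_{\sigma^\sharp}\mathbf 1\le\|B_{\sigma^\sharp}\|_{\rm op}\lesssim T\,W_T .$$

Now use $\|B\|_\ell^\ell\le\|B\|_{\rm op}^{\ell-2}\|B\|_2^2$ and
$$(a-\alpha)(\ell-2)+1=-\gamma(\ell-2)\le-\gamma\ell/3 .$$
We obtain
$$\|B_\sigma\|_\ell\lesssim W_T\,T^{-\gamma/3}. \tag{12}$$

Write $\varphi(z)=\int\hat\varphi(\tau)e^{\mathrm i\tau z}d\tau$. Then $A(w)=B_\sigma$ for $\sigma(\tau)=\hat\varphi(w\tau)$. Since $\hat\varphi$ is a Schwartz function, for $\tau\in I_T$ and $w\in\{\delta_0,\Delta\}$ we have
$$|\hat\varphi(w\tau)|\lesssim(1+\delta_0T)^{-\alpha},\qquad |\hat\varphi(\Delta\tau)-\hat\varphi(\delta_0\tau)|\lesssim\min(1,\Delta T)(1+\delta_0T)^{-\alpha}.$$
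Summing (12) over dyadic $T$ gives
$$\|A(\Delta)\|_\ell+\|A(\delta_0)\|_\ell\lesssim R^\alpha,\qquad\|A(\Delta)-A(\delta_0)\|_\ell\lesssim R^\alpha\Delta^{\gamma/3}.$$

Replace the $\ell$ factors in $\mathcal T$ one at a time, and apply Hölder's inequality for Schatten norms. This gives
$$|\mathcal T(A(\Delta))-\mathcal T(A(\delta_0))|\lesssim R^{\alpha\ell-\gamma t/3}.$$
Our choice of $t$ makes the exponent smaller than $-\ell$. For large $R$ this contradicts (9) and (10), and the Claim follows.

**Step 5. A random walk through the scales.**

Fix $r$. By the Claim, (6), and the monotonicity of $\beta$, each residue class of $k$ modulo $t$ contains at most $dt$ spread nodes with $K-k-r\ge2pt$. At most $2pt$ other nodes in this row can be spread. Hence there are at most $3pt^2K$ spread nodes in all.

Put
$$V(k,r)=\log_R\mu(k,r)+\alpha(k+r).$$
At a nonterminal node that is not spread, choose $s$ violating (7). Then $s\ge1$ and
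$$\tfrac12\{V(k+s,r)+V(k,r+s)\}\ge V(k,r).$$
At a spread node, choose $s=1$. By (P2), either move then lowers $V$ by at most $p$ when $R$ is large.

Run the walk of Lemma 2 with these step sizes. By (5), $V$ is at least $\log_Rn-1$ at the start and at most $\alpha K+1$ at the end. Taking expectations, and then using the Cauchy–Schwarz inequality and Lemma 2, we get
$$\log_Rn\le\alpha K+2+p\sum_{(k,r)\text{ spread}}\pi(k,r)\le\alpha K+2+\frac{pt\,(42p)^{1/2}K}{(\log_2K)^{1/2}} .$$
The number $t$ does not depend on $K$. We can therefore fix $K$ so large that the right side is at most $(\alpha+\gamma)K$. Then $n\le R^{(\alpha+\gamma)K}\lesssim\delta^{-\alpha-\gamma}$. ∎

### S3 | Proof of Theorem 2

The numbers $h(S_k)$ are nonincreasing and at most $\sqrt p$. Suppose that $h(S_n)>0$. The first $n+1$ points of Algorithm 1, with their maximizing directions, form an $(h(S_n)/\sqrt p)$-ordered sequence. Corollary 1 gives (a).

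In the one-pass version, the accepted points form a $\delta$-ordered sequence. A rejected point has $\rho(x,S)<\delta$, and this remains true as $S$ grows. This proves (b).

For (c), take $n+1$ points from Proposition 1. Any subset of at most $n$ points omits some $x_i$, and the direction $\theta_i$ gives the bound. ∎

### S4 | Proof of Theorem 3

Fix $\theta$. Put $t_i=\theta\cdot x_i$ and $\|f\|_N^2=N^{-1}\sum_if(t_i)^2$.

Suppose that $f\in\mathcal H$ has $m$ zeros, counted with multiplicity, in a closed interval $I$. By Rolle's theorem, each of $f,\dots,f^{(m-1)}$ vanishes somewhere in $I$. Integrating gives
$$\sup_If^2\le|I|^{2m-1}\int_I(f^{(m)})^2. \tag{13}$$

*Approximation.* Let $g_S$ be the orthogonal projection of $g$ onto $\mathcal H_S(\theta)$, and put $f=g-g_S$. Then $J(f)+J(g_S)=J(g)\le1$. Moreover, $f$ vanishes at each knot to its multiplicity, up to order $m$. In particular, observations at selected covariates contribute nothing to $\|f\|_N$.

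Every other observation $i$ belongs to all $m$ pools. By Theorem 2(a), each round places a knot within $h_0=Cq^{-2/(p+1)+\gamma}$ of $t_i$. Let $U_i$ be the smallest closed interval centered at $t_i$ that contains $m$ knots. Its length is at most $2h_0$, and its interior contains fewer than $m$ knots.

Each number $z$ lies in the interior of at most $2N/q$ of the intervals $U_i$. To see this, consider those with $t_i\ge z$, and take the largest such $t_i$. The interval $[z,t_i]$ contains fewer than $m$ knots. By Step 2 of PBS, it holds at most $N/q$ unselected observations. The case $t_i\le z$ is symmetric.

Applying (13) to each $U_i$, intersected with the domain, and summing gives
$$\|g-g_S\|_N^2\le2q^{-1}(2h_0)^{2m-1}\lesssim q^{-\nu+(2m-1)\gamma}.$$
The mean of the fitted values is the fit to noiseless data. Comparing that fit with $g_S$ in (3) bounds the squared bias by $\|g-g_S\|_N^2+\lambda$.

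*Variance.* The fitted values are $Ay$, where $A$ is symmetric with eigenvalues $1\ge\omega_1\ge\omega_2\ge\dots\ge0$. Take eigenvectors orthonormal for $\|\cdot\|_N$. By the normal equations, those with $\omega_j>0$ are the value vectors of $J$-orthogonal functions $f_j$ with $\lambda J(f_j)=\omega_j^{-1}-1$. Thus
$$\lambda J(f)\le\omega_j^{-1}\|f\|_N^2\quad\text{on }\operatorname{span}(f_1,\dots,f_j).$$

Given $k\ge1$, cut the domain at $O(k)$ points into intervals of length $O(1/k)$ whose interiors each contain at most $N/k$ of the $t_i$. Requiring an $m$-fold zero at every endpoint imposes at most $C_0k$ linear conditions. By (13), these conditions imply $\|f\|_N^2\lesssim k^{-2m}J(f)$.

If $j>C_0k$, some nonzero $f$ in the span satisfies the conditions, and so $\omega_j\lesssim\lambda^{-1}k^{-2m}$. Hence $\operatorname{tr}A^2\lesssim\lambda^{-1/(2m)}$, and the variance term is $O(N^{-1}\lambda^{-1/(2m)})$. Renaming $\gamma$ proves (a).

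*Lower bound.* Take $2n$ pairs $(x_i,\theta_i)$ from Proposition 1, with separation at least $\delta\asymp n^{-2/(p+1)-\gamma}$, where $\delta\le1$. Put $w=\delta/(8m)$. Replace each $x_i$ by the cluster
$$x_i+jw\theta_i,\qquad 0\le j\le2m,$$
which lies in the unit cube. Distribute the $N$ observations as evenly as possible over these $2n(2m+1)$ sites.

A selection meets at most half of the clusters. So some fixed cluster $i$ is missed with probability at least $1/2$. Take $\theta=\theta_i$. Let $g$ be a smooth bump centered at $\theta_i\cdot x_i$, with support radius below $w$ and height $cw^{m-1/2}$. For a small constant $c$, we have $J(g)\le1$.

When cluster $i$ is missed, every knot is at least $3\delta/4$ from $\theta_i\cdot x_i$. Every $f\in\mathcal H_S(\theta)$ is then a polynomial of degree below $2m$ across the projected cluster.

The $2m$th finite difference of $f-g$ over the cluster therefore has absolute value $cw^{m-1/2}$. Hence $|f-g|\ge4^{-m}cw^{m-1/2}$ at one of its sites, and
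$$\|f-g\|_N^2\gtrsim w^{2m-1}/n\gtrsim n^{-\nu-(2m-1)\gamma}.$$
Renaming $\gamma$ proves (b).

The last assertion of the theorem follows by taking $\lambda=N^{-2m/(2m+1)}$ in (a) and using $\kappa\nu=2m/(2m+1)$ in both parts. ∎
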